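\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{que}{Question}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\low}{low}

\title{Stable Matchings with Similar Preferences:\\ Extremal Bounds on Range and Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable matching instance with complete lists has \emph{range} at most $k$ if the ranks received by each agent lie within $k$ consecutive values. Cheng and Rosenbaum showed that the Hasse diagram of the rotation poset then has pathwidth at most $50k^2$, and that every poset of pathwidth $p$ is realized with range at most $9(p+2)$. They asked whether the quadratic bound can be improved, perhaps to $O(k)$.

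We prove that neither order of growth can be improved, and we determine both leading constants within a factor of two. The largest pathwidth at range $k$ lies between $k^2/2-O(k^{3/2})$ and $k^2+k-2$. The range needed to realize all posets of pathwidth $p\ge1$ lies between $p+2$ and $2p+13$. For clique minors we find the exact leading constant: the largest one at range $k$ has order $(1/2+o(1))k^2$.

For instances in which every list moves every agent at most $d$ places from a common ranking, both leading constants are exact. The largest pathwidth is $(2+o(1))d^2$, and the value of $d$ needed to realize all posets of pathwidth $p$ is between $p$ and $p+6$. Finally, quadratic width does not require a large market: the largest treewidth of a rotation poset with $n$ agents per side is $\Theta(n^2)$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In the stable marriage problem, $n$ men and $n$ women rank one another, and we seek a matching in which no man and woman would both rather be together than with their partners. Such a matching always exists~\cite{GS62}, and there may be exponentially many. Irving and Leather~\cite{IL86} found a compact description of all of them: they correspond to the downsets of the \emph{rotation poset} $\calR(I)$ of the instance $I$. When the Hasse diagram $H(I)$ of this poset has small pathwidth, one can efficiently count and sample stable matchings~\cite{CR20} and find sex-equal and balanced ones~\cite{GSZ17}.

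One might expect $H(I)$ to be narrow when the agents largely agree. We consider two measures of agreement.
\begin{itemize}
\item An instance has \emph{range} at most $k$ if the ranks given to any one agent differ by at most $k-1$. This model is due to Bhatnagar et al.~\cite{BGR08}.
\item An instance has \emph{displacement} at most $d$ if each side has a strict objective ranking, and every list places every agent within $d$ of their objective rank. Such an instance has range at most $2d+1$. It models participants who start from a published ranking, the scenario used in~\cite{CR22} to motivate the range.
\end{itemize}

Cheng and Rosenbaum~\cite{CR22} connected range and pathwidth in both directions. If $I$ has range $k$, then $\pw(H(I))\le 50k^2$. Conversely, a poset of pathwidth $p$ is the rotation poset of an instance of range at most $9(p+2)$. These results place the largest pathwidth at range $k$ between $\Omega(k)$ and $O(k^2)$, and the authors asked for its true order~\cite[Section~9]{CR22}. Our goal is to determine how far each of their two theorems can be improved.

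\subsection{Our Contributions}

The table below summarizes our bounds for instances with complete lists. Its last row gives the least range, or displacement, that suffices to realize every poset of pathwidth at most $p$, where $p\ge1$.

\begin{center}
\small
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{c}{Range $k$} & \multicolumn{2}{c}{Displacement $d$}\\
& at least & at most & at least & at most\\
\midrule
Largest pathwidth & $k^2/2-O(k^{3/2})$ & $k^2+k-2$ & $2d^2-O(d^{3/2})$ & $2d^2+4d$\\
Largest clique minor & $k^2/2-O(k^{3/2})$ & $k^2/2+O(k^{4/3})$ & $2d^2-O(d^{3/2})$ & $2d^2+4d+1$\\
Realizing pathwidth $p$ & $p+2$ & $2p+13$ & $p$ & $p+6$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The quadratic bound is attained.}
Our main construction starts with an \emph{arbitrary} graph $G$ of pathwidth at most $k^2/2-Ck^{3/2}$, where $C$ is an absolute constant. It produces an instance of range at most $k$ whose Hasse diagram contains $G$ with each edge subdivided once (cf.\ Theorem~\ref{thm:main}). Taking $G$ to be a clique answers the question of Cheng and Rosenbaum, for treewidth as well as pathwidth.

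\paragraph{Upper bounds.}
We lower the constant $50$ to $1$ (cf.\ Theorem~\ref{thm:upper}), and show that the constant $1/2$ in our main construction is optimal (cf.\ Theorem~\ref{thm:minor}). Both results restrict only the men's lists, and both allow these lists to be sublists of $k$-range lists. Thus the pathwidth bound extends to the incomplete-list variant of the model, whose rotation posets are the subject of another question in~\cite[Section~9]{CR22}.

\paragraph{Small instances.}
Every graph with $q$ edges and no isolated vertices is a minor of $H(I)$ for an instance $I$ of size $O(\sqrt q)$ (cf.\ Theorem~\ref{thm:small}). Hence the largest treewidth at size $n$ is $\Theta(n^2)$, and width $\Omega(k^2)$ at range $k$ occurs with only $k$ agents per side.

\paragraph{Realizing a given poset.}
Displacement $p+6$ suffices to realize any poset of pathwidth $p$ (cf.\ Theorem~\ref{thm:realize}). Some of these posets require displacement $p$ and range $p+2$ (cf.\ Theorem~\ref{thm:realize-lower}). Together with the main construction, this shows that the gap in the characterization of~\cite{CR22} is unavoidable. Among posets of pathwidth $\Theta(p)$, some are realized with range $O(\sqrt p)$ while others need range $\Omega(p)$.

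\subsection{Related Work}

The closest work is that of Cheng and Rosenbaum~\cite{CR22}. To our knowledge their two bounds have not been improved, and no superlinear lower bound on the pathwidth at range $k$ was known. We use three of their ideas: assigning an interval of ranks to each rotation, enforcing precedence through pairs that are never matched, and laying out rotations as long cycles along a path decomposition. In their construction no agent belongs to two rotations, so only $O(k)$ rotations pass any given rank. In our main construction a typical agent has nearly $k$ stable partners.

Eppstein~\cite[Lemma~2.1]{Epp20} showed that an abstract system of alternating cycles can be turned into preferences. Our Lemma~\ref{lem:history} is a variant which also permits never-matched pairs and leaves more freedom in completing the lists. Rotation posets with quadratically many elements, and their grid-like structure, are central to the exponential bounds on the number of stable matchings by Karlin et al.~\cite{KOW18} and by Palmer and P\'alv\"olgyi~\cite{PP21}. An $n\times n$ grid has treewidth only $n$, however, so the number of rotations alone does not give Theorem~\ref{thm:small}. The treewidth of $H(I)$ was studied as an algorithmic parameter by Gupta et al.~\cite{GSZ17}.

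\subsection{Paper Overview}

Section~\ref{sec:background} recalls the facts about rotations that we need. Section~\ref{sec:generic} explains how to turn a sequence of matchings into preferences, a step shared by all three of our constructions. Section~\ref{sec:upper} proves the upper bounds on width, and Section~\ref{sec:main} gives the main construction. Section~\ref{sec:small} treats small instances, and Section~\ref{sec:realize} treats the realization of a given poset. Section~\ref{sec:discussion} lists what remains open.

\section{Background and Preliminaries}
\label{sec:background}

An instance has a set $M$ of men and a set $W$ of women, with strict preferences. Unless we say otherwise, lists are complete and $|M|=|W|=n$, the \dft{size} of the instance. We write $P_a(b)$ for the rank of $b$ in the list of $a$, with rank $1$ the best, and $\mu(a)$ for the partner of $a$ in a matching $\mu$. The instance has \dft{range} at most $k$ if $|P_a(b)-P_{a'}(b)|\le k-1$ for all $a,a',b$. It has \dft{displacement} at most $d$ if there is a map $o\colon M\cup W\to[n]$, bijective on each side, with $|P_a(b)-o(b)|\le d$ for all $a,b$.

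\subsection{The Rotation Poset}

Let $\mu$ be stable. A cyclic sequence $(m_1,w_1),\dots,(m_\ell,w_\ell)$ of pairs of $\mu$ is a \dft{rotation exposed in $\mu$} if, for each $i$, the first woman after $w_i$ on the list of $m_i$ who prefers him to her partner is $w_{i+1}$. \dft{Eliminating} the rotation moves each $m_i$ to $w_{i+1}$ and gives another stable matching. The men involved become worse off and the women better off. The rotation moves an agent $a$ \dft{past} $b$ if $b$ lies strictly between the old and new partners on the list of $a$.

\begin{thm}[\cite{IL86}; {\cite[Sections~2.5 and~3.2]{GI89}}]
\label{thm:rotations}
The rotations of $I$ form a poset $\calR(I)$ with the following properties.
\begin{enumerate}
\item Its downsets correspond bijectively to stable matchings. The empty set gives the man-optimal matching, and the whole poset gives the woman-optimal one. A rotation is exposed exactly when it is minimal outside the current downset, and eliminating it adds it to the downset.
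\item The order is the transitive closure of the arcs $\rho\to\sigma$ for which some pair $(m,w)$, a \dft{witness}, satisfies one of two rules.
\begin{description}
\item[Rule 1.] $\rho$ matches $m$ to $w$, and $\sigma$ separates them.
\item[Rule 2.] $\rho$ moves $w$ past $m$, and $\sigma$ moves $m$ past $w$.
\end{description}
\item Two rotations that share an agent are comparable.
\end{enumerate}
\end{thm}

In particular, every edge of the Hasse diagram $H(I)$ has a witness. Agents move monotonically along their lists, so a pair witnesses at most one edge. We say that $I$ \dft{realizes} a poset isomorphic to $\calR(I)$.

These facts also hold for incomplete lists. All stable matchings then match the same agents~\cite{GS85}. Passing to symmetric shortlists, discarding unmatched agents, and appending missing entries to the ends of the lists gives a complete instance with the same stable matchings and rotations; cf.~\cite[Section~2]{CR22}.

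\subsection{Pathwidth and Minors}

A \dft{path decomposition} of a graph assigns an interval of integers to each vertex so that adjacent vertices receive intersecting intervals. The \dft{bag} at $i$ consists of the vertices whose intervals contain $i$. The \dft{pathwidth} $\pw(G)$ is the least $p$ for which all bags can have size at most $p+1$. We may scan a decomposition from left to right, adding or removing one vertex at a time, without increasing the largest bag.

Graph parameters of a poset refer to its undirected Hasse diagram. Treewidth is at most pathwidth and does not increase under taking minors. A $K_t$ minor consists of $t$ disjoint connected \dft{branch sets} with an edge between every two, and it forces treewidth at least $t-1$. The \dft{$1$-subdivision} of a graph replaces each edge by a path of length two.

\section{A Generic Construction}
\label{sec:generic}

We will design the stable matchings first and the preferences afterwards.

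\begin{dfn}
A \dft{history} is a sequence $\mu_0,\dots,\mu_T$ of perfect matchings between $M$ and $W$ such that each $\mu_{i-1}\triangle\mu_i$ is a single cycle $\rho_i$, and a pair that has been separated is never matched again. We call $\rho_i$ an \dft{exchange}. A history may also have \dft{links}. A link from $\rho_i$ to $\rho_j$, where $i<j$, is a never-matched pair $(m,w)$ with $w$ on $\rho_i$ and $m$ on $\rho_j$. No pair is used for two links.

The \dft{digraph} of the history has an arc $\rho_i\to\rho_j$ whenever $i<j$ and the two exchanges share an agent or are linked. Its transitive closure is the \dft{poset} of the history.
\end{dfn}

The \dft{core list} of a man consists of his partners in chronological order, and that of a woman consists of her partners in reverse chronological order, with the following insertions. For each link $(m,w)$ from $\rho_i$ to $\rho_j$, we insert $m$ between the two partners that $w$ has on $\rho_i$. We also insert $w$ between the two partners that $m$ has on $\rho_j$. A \dft{core pair} is a pair of agents on each other's core lists.

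An instance \dft{supports} the history if each core list is a contiguous segment of its owner's preference list, and in every non-core pair at least one member ranks the other after their whole core list.

\begin{lem}
\label{lem:history}
If $I$ supports a history, then the exchanges are rotations of $I$, and the Hasse diagram of the poset of the history is an induced subgraph of $H(I)$. If moreover $\mu_0$ is man-optimal and $\mu_T$ is woman-optimal, then $I$ realizes this poset.
\end{lem}
\begin{proof}
A non-core pair cannot block $\mu_i$. If $(m,w)$ is matched only before time $i$, then $w$ prefers her partner in $\mu_i$. If it is matched only after time $i$, then $m$ prefers his. If it is a link from $\rho_a$ to $\rho_b$, then $w$ prefers $m$ only when $i<a$, and $m$ prefers $w$ only when $i\ge b$. Hence every $\mu_i$ is stable.

Let $m$ be a man of $\rho_i$. Every woman between his old and new partners is linked to him from an earlier exchange, so she prefers her partner in $\mu_{i-1}$ to him. His new partner prefers him to her partner in $\mu_{i-1}$. Thus $\rho_i$ is exposed in $\mu_{i-1}$, and eliminating it gives $\mu_i$.

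It follows that the set of exchanges is the difference of the downsets of $\mu_T$ and $\mu_0$. Therefore any rotation that lies between two exchanges in $\calR(I)$ is itself an exchange. So the order on the exchanges is generated by the arcs of Rules~1 and~2 among them, and its cover relations are cover relations of $\calR(I)$. The Rule~2 arcs are exactly the links. The Rule~1 arcs join exchanges that share an agent, and any two exchanges that share an agent are comparable, in chronological order. This proves the first claim. The second follows from Theorem~\ref{thm:rotations}(1).
\end{proof}

To control displacement, we complete lists as follows. Fix a linear order $<$ on $M\cup W$, and a partial list $L_a$ for each agent $a$. In the \dft{standard completion}, $a$ first ranks the agents outside $L_a$ who are smaller than $a$, in increasing order. Then comes $L_a$, and then the remaining agents in increasing order.

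Let $o(b)$ be the place of $b$ in the order $<$ on its own side. Let $\low(a)$ be the number of agents on the opposite side who are smaller than $a$. Let $n^-(a)$ and $n^+(a)$ count the entries of $L_a$ that are smaller and larger than $a$, respectively.

\begin{obs}
\label{obs:ranks}
If $b\notin L_a$, then $-n^-(a)\le P_a(b)-o(b)\le n^+(a)$. If $b$ is the $j$th entry of $L_a$, then $P_a(b)=\low(a)-n^-(a)+j$.
\end{obs}

\section{From \texorpdfstring{$k$}{k}-Range Preferences to Width Bounds}
\label{sec:upper}

In this section lists may be incomplete, and we make no assumption on the women's preferences.

\begin{dfn}
An instance is \dft{$(k,\lambda)$-windowed} if there are integers $f(w)$ for the women and $r(m,w)$ for the acceptable pairs such that
\begin{enumerate}
\item $r(m,\cdot)$ is strictly increasing along the list of $m$;
\item $f(w)\le r(m,w)\le f(w)+k-1$;
\item any $\ell$ consecutive integers contain $f(w)$ for at most $\ell+\lambda$ women $w$.
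\end{enumerate}
We call $r(m,w)$ the \dft{slot} of $w$ on the list of $m$.
\end{dfn}

An instance of range at most $k$ is $(k,k-1)$-windowed. Take $r(m,w)=P_m(w)$ and $f(w)=\min_m P_m(w)$; the women counted in item~3 must fit into $\ell+k-1$ ranks of a single list. An instance of displacement at most $d$ is $(2d+1,0)$-windowed, with $f(w)=o(w)-d$. Both properties survive the deletion of acceptable pairs.

Fix a $(k,\lambda)$-windowed instance $I$. The \dft{active interval} $A(m)$ of a matched man runs from the slot of his man-optimal partner to the slot of his woman-optimal partner.

\begin{lem}
\label{lem:active}
For $a\le b$, the number of men whose active intervals meet $[a,b]$ is at most
\[
|\{w : a-k+1\le f(w)\le b\}|\le b-a+k+\lambda .
\]
\end{lem}
\begin{proof}
The number in question is $|\{m:\min A(m)\le b\}|-|\{m:\max A(m)<a\}|$. By the man-optimal matching, the first term is at most the number of matched women with $f(w)\le b$. By the woman-optimal matching, the second is at least the number of matched women with $f(w)\le a-k$.
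\end{proof}

A \dft{step} of a man is a passage from one entry of his list to the next. Given a rotation $(m_1,w_1),\dots,(m_\ell,w_\ell)$, follow the list of $m_1$ step by step from $w_1$ to $w_2$, then the list of $m_2$ from $w_2$ to $w_3$, and so on. This gives a closed \dft{walk} on the women. Let $J(\rho)$ be the smallest real interval containing $f(w)$ for all $w$ on the walk of $\rho$. The following is immediate from Theorem~\ref{thm:rotations}.

\begin{obs}
\label{obs:walk}
A step of a man $m$ belongs to at most one walk, and if it belongs to one, both of its slots lie in $A(m)$. If $(m,w)$ witnesses an edge of $H(I)$, then $r(m,w)\in A(m)$ and $w$ lies on the walks of both endpoints.
\end{obs}

\begin{thm}
\label{thm:upper}
If $I$ is $(k,\lambda)$-windowed, then $\pw(H(I))\le (k+1)(k+\lambda+1)/2-2$. In particular, the pathwidth is at most $k^2+k-2$ at range $k$, and at most $2d^2+4d$ at displacement $d$.
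\end{thm}
\begin{proof}
Number the women so that $f(w_1)\le f(w_2)\le\cdots$. Assign to each rotation the smallest interval containing the indices of the women on its walk. By Observation~\ref{obs:walk}, this is a path decomposition.

Fix $i$, and put $U=[f(w_i),f(w_i)+k-1]$. Since walks are closed, each rotation in the bag at $i$ has a step from some $w_g$ to some $w_h$ with $g\ge i\ge h$. Choose one such step per rotation. If it is a step of $m$, then
\[
f(w_i)\le f(w_g)\le r(m,w_g)<r(m,w_h)\le f(w_h)+k-1\le f(w_i)+k-1 .
\]
So both of its slots are among the $n_m$ integers of $A(m)\cap U$. Two chosen steps of $m$ can share an entry only if that entry is $w_i$. Hence $m$ has at most $(n_m+1)/2$ chosen steps.

Applying Lemma~\ref{lem:active} to each integer of $U$ gives $\sum_m n_m\le k(k+\lambda)$. Applying it to $U$ itself shows that $n_m>0$ for at most $2k-1+\lambda$ men. The bag therefore has size at most
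\[
\frac{k(k+\lambda)+2k-1+\lambda}{2}=\frac{(k+1)(k+\lambda+1)}2-1 . \qedhere
\]
\end{proof}

A large clique minor has so many edges that it must stretch over many slots. Averaging over this stretch removes the effect of $\lambda$ on the leading constant.

\begin{thm}
\label{thm:minor}
If $I$ is $(k,k-1)$-windowed and $H(I)$ has a $K_t$ minor, then $t\le k^2/2+O(k^{4/3})$.
\end{thm}
\begin{proof}
For an integer $a$, let $c(a)$ count the rotations $\rho$ with $a+\frac12\in J(\rho)$. Each has a step from a woman with $f\ge a+1$ to a woman with $f\le a$. Both slots of this step lie in $[a+1,a+k-1]$, and no two such steps of one man share an entry. By Lemma~\ref{lem:active},
\[
2c(a)\le\sum_{i=1}^{k-1}\sum_{j=0}^{k-1}|\{w:f(w)=a+i-j\}| .
\]
Summing over any $\ell$ consecutive values of $a$ gives
\begin{equation}
\label{eq:average}
\sum_a c(a)\le\binom k2(\ell+k-1).
\end{equation}

Put $g=\lceil k^{4/3}\rceil$. We may assume that $k$ is large and $t\ge 2g$. By Observation~\ref{obs:walk}, the union of the $J(\rho)$ over a branch set is an interval. Select $g$ branch sets whose intervals have the largest left endpoints, and let $\alpha$ be the least of these endpoints. Likewise select $g$ with the smallest right endpoints, and let $\beta$ be the greatest of these.

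At least $\binom g2$ unordered pairs of distinct branch sets have one member in each selection. Each pair is joined by an edge, whose witness $(m,w)$ satisfies $\alpha\le f(w)\le\beta$. So $\ell=\beta-\alpha\ge0$, and these witnesses use at most $\ell+k$ different slots. Each slot lies in at most $2k-1$ active intervals. Hence $(\ell+k)(2k-1)\ge\binom g2$, and $\ell=\Omega(k^{5/3})$.

The interval of every unselected branch set contains $[\alpha,\beta]$. Thus $c(a)\ge t-2g$ for $\alpha\le a<\beta$. Now~\eqref{eq:average} gives $t\le 2g+\binom k2(1+k/\ell)\le k^2/2+O(k^{4/3})$.
\end{proof}

\section{From Graphs to \texorpdfstring{$k$}{k}-Range Preferences}
\label{sec:main}

The proof of Theorem~\ref{thm:upper} suggests what an extremal instance should look like. A man should run through about $k$ partners, who alternate between the two ends of the stretch available to him. We first arrange this periodically on an infinite line, where the matching changes along infinite paths. We then close these paths into about $k^2/2$ long finite cycles, which we call wires. Finally, we cut and connect the wires to draw a given graph.

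\subsection{A Periodic Schedule}

Fix an odd integer $s\ge3$ and put $S=s^2$. For $B\in\mathbb Z$ and $0\le i<s$, create \dft{regular} agents $m_{B,i}$ and $w_{B,i}$, both with \dft{position} $sB+i$. Second subscripts are read modulo $s$. The \dft{class} of these agents is $B\bmod s\in\{0,\dots,s-1\}$. The positions in $[cS,(c+1)S)$ form \dft{period} $c$.

A \dft{label} is either $(0,0)$ or a pair $(t,j)$ with $1\le t<s$ and $0\le j<s$. Labels are ordered lexicographically. For a man $m_{B,i}$ of class $b$, his \dft{template partner} with label $(t,j)$ is
\[
w_{B+t-s\eps,\;i+j},\qquad\text{where}\quad
\eps=\eps(b,t,j)=\Bigl(j+\Bigl\lfloor\frac{b+t}s\Bigr\rfloor\Bigr)\bmod 2 .
\]
The two subscripts determine $t$ and $j$, so different labels give different women. Each woman also has exactly one template partner with each label. A template pair satisfies
\begin{equation}
\label{eq:offset}
\pos(w)-\pos(m)=st-S\eps+\delta,\qquad |\delta|\le s-1 .
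\end{equation}
For $t\ge1$, this difference lies in $(0,S)$ if $\eps=0$ and in $(-S,0)$ if $\eps=1$. Thus template partners lie in equal or adjacent periods. Since $\eps$ alternates with $j$, every agent has $S/2+O(s)$ template partners on each side of its own position.

For $1\le t<s$ and counters $j_0,\dots,j_{s-1}\in\{0,\dots,s-1\}$, match each man of class $b$ to his template partner with label $(t,j_b)$. This is a perfect matching, because it maps the men of class $b$ bijectively to the women of class $b+t \pmod s$. We begin with the matching of label $(0,0)$, and run the following phase for $t=1,\dots,s-1$.

\begin{enumerate}
\item Perform a \dft{transition}: move every man to his partner with label $(t,0)$. Now all counters are $0$, and $E=\{b:\eps(b,t,j_b)=1\}$ is the cyclic interval $\{s-t,\dots,s-1\}$.
\item Perform $s(s-1)/2$ \dft{slides}. In a slide, let $b$ be the first element of the cyclic interval $E$, and increase $j_b$ and $j_{b+t}$ by one, with classes read modulo $s$. This shifts $E$ cyclically by one.
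\end{enumerate}

Any $s$ consecutive slides increase each counter twice, so the phase ends with all counters equal to $s-1$. When all counters are even, the matching pairs agents within periods. As $s-1$ is even, a transition therefore changes the matching along disjoint finite cycles, each inside one period.

Consider a slide. A man $m_{B,i}$ of class $b$ takes the former partner of $m_{B+s,i+1}$, and a man $m_{B,i}$ of class $b+t$ takes the former partner of $m_{B-s,i+1}$. So the matching changes along $2s$ disjoint two-way infinite alternating paths, of which $s$ run \dft{rightward} and $s$ run \dft{leftward}. Each path has one man in each period. Consecutive men on a path, and consecutive women, are at most $S+s$ positions apart. Hence:
\begin{equation}
\label{eq:near}
\text{each path has a man and a woman within $(S+s)/2<S$ of any given position.}
\end{equation}

Pair the rightward paths of the slide with its leftward paths arbitrarily, and call each pair a \dft{track}. We carry out the slide one track at a time. The total number of tracks is
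\[
F=(s-1)\cdot\frac{s(s-1)}2\cdot s=\frac{(S-s)^2}{2}.
\]
Calling transitions and tracks \dft{operations}, we obtain perfect matchings $\nu_0,\dots,\nu_Q$, where operation $\tau$ changes $\nu_{\tau-1}$ into $\nu_\tau$. Every agent meets its template partners in the order of their labels.

\subsection{Creating the Wires}

Let $G$ be a graph with $\pw(G)<F$, and put $e=|V(G)|+|E(G)|$. Define decreasing radii
\[
c_\tau=10(e+1+Q-\tau),\qquad 0\le\tau\le Q .
\]
Keep only the regular agents in periods $|c|\le c_0+2$, initially matched by $\nu_0$. We will add \dft{extra} agents. They come in pairs that are matched to each other from the start of the history.

We imitate operations $\tau=1,\dots,Q$ in turn, maintaining the following invariant: after operation $\tau$, each regular agent in a period $|c|\le c_\tau-5$ has had exactly the partners it has in $\nu_0,\dots,\nu_\tau$.

For a transition, we perform its cycles in periods $|c|\le c_\tau$, one at a time.

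For a track, select the men of its rightward path in periods $|c|\le c_\tau$. Let $m^+$ be the last of them, and let $w^-$ be the current partner of the first. On the leftward path, let $w^+$ be a woman nearest to $m^+$, and let $m^-$ be a man nearest to $w^-$. Select also the men of the leftward path from the current partner of $w^+$ through $m^-$. Add two extra pairs $(z^+,u^+)$ and $(z^-,u^-)$, placing the man $z^\pm$ at the position of $w^\pm$ and the woman $u^\pm$ at the position of $m^\pm$. Now
\begin{itemize}
\item move $m^\pm$ to $u^\pm$, and move $z^\pm$ to $w^\pm$;
\item move every other selected man to his partner in $\nu_\tau$.
\end{itemize}
This is a single cycle, which runs out along one path and back along the other. We call it a \dft{wire}.

The regular agents involved in operation $\tau$ lie in periods $|c|\le c_\tau+3\le c_{\tau-1}-5$. By the invariant they start with their $\nu_{\tau-1}$-partners, so the moves are well defined. Afterwards all regular men in periods $|c|\le c_\tau-4$ have their $\nu_\tau$-partners, and hence so do all regular women in periods $|c|\le c_\tau-5$. This preserves the invariant. The agents $m^\pm$ and $w^\pm$ lie in periods $|c|\ge c_\tau-2$ and never move again. Every other regular agent who moves passes to its next template partner. No pair is matched twice, so we have a history with $F$ wires.

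\subsection{Drawing the Graph}

Call the periods $0,10,\dots,10(e-1)$ \dft{sites}. Both paths of every wire pass through all sites. At each site we will make one of two modifications.

\paragraph{Cuts.}
To cut a wire at site $c$, let $m$ be the man of its rightward path in period $c$, and let $v$ be a woman of its leftward path nearest to $m$. Suppose the wire moves $m$ from $w$ to $w'$, and moves $v$ from $x$ to $x'$. Add extra pairs $(z,u)$ and $(z',u')$, with $z,z'$ at the position of $v$ and $u,u'$ at the position of $m$. Replace the wire by the following two consecutive exchanges.
\begin{enumerate}
\item The men of the cycle from $x$ up to, but excluding, $m$ move as before. Also $m$ moves to $u$, and $z$ moves to $v$.
\item The men after $m$, up to and including $x'$, move as before. Also $m$ moves to $w'$, $z$ moves to $u'$, and $z'$ moves to $u$.
\end{enumerate}
Each is a single cycle, and their combined effect on the old agents is that of the wire. All new pairs contain a new agent, and none is matched twice. So we still have a history.

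We call the two exchanges \dft{pieces}. The first contains the regular agents of the wire in periods up to $c-4$, and the second contains those in periods from $c+4$ on. A piece can therefore be cut in the same way at any other site through which it passes.

\paragraph{Connectors.}
Suppose all cuts have been made. Let $\rho$ and $\sigma$ be pieces of different wires that pass through an unused site $c$, with $\rho$ earlier in the history. Let $m$ be the man in period $c$ on the rightward path of $\sigma$, and let $v$ be a woman nearest to him on the rightward path of $\rho$. Add extra pairs $(z,u)$ and $(z',u')$, with $z,z'$ at the position of $v$ and $u,u'$ at the position of $m$. Immediately after $\rho$, insert an exchange $\gamma$ in which $z$ and $z'$ swap partners. Add the link $(z,v)$ from $\rho$ to $\gamma$, and the link $(m,u)$ from $\gamma$ to $\sigma$.

In the digraph of the history, $\rho\to\gamma$ is the only arc entering $\gamma$, and $\gamma\to\sigma$ is the only arc leaving it. So both are cover relations, whether or not $\rho$ and $\sigma$ were comparable before.

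\begin{lem}
\label{lem:draw}
Cuts and connectors can be placed, one per site, so that the Hasse diagram of the poset of the history contains the $1$-subdivision of $G$.
\end{lem}
\begin{proof}
Scan a path decomposition of $G$ with bags of size at most $F$, reserving sites from left to right. When a vertex is added, give it a wire held by no other vertex of the bag. For each of its neighbors in the bag, reserve the next site for a connector between their wires. When a vertex is removed, reserve the next site for a cut of its wire. This uses $e$ sites.

Make all the cuts and then add the connectors. Represent each vertex by the piece immediately to the left of its cut. These pieces are distinct. The sites reserved for the edges at a vertex come before its cut and after all earlier cuts of its wire. Hence each connector is adjacent to the pieces representing the two ends of its edge.
\end{proof}

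\subsection{Creating the Preferences}

By~\eqref{eq:near} and the spacing of the sites and radii, the history has the following properties.
\begin{enumerate}
\item[(a)] Each period contains $O(1)$ extra agents.
\item[(b)] The core list of an extra agent has at most three entries, all within $(S+s)/2$ of its position.
\item[(c)] The core list of a regular agent consists of its template partners for an initial segment of the labels, together with at most one extra agent. That extra agent has the same position as the owner of the list.
\end{enumerate}

For each regular woman in a period $|c|\le c_0$, form $L_w$ by placing her unused template partners before her core list, in decreasing order of label. For each regular man in a period $|c|\le c_0+1$, form $L_m$ by placing his unused template partners after his core list, in increasing order of label. All these partners exist, since we kept the periods $|c|\le c_0+2$. For every other agent, let $L_a$ be the core list. If such an agent is regular, it never moves, and $L_a$ is a single agent with the same position.

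Order all agents by position, breaking ties arbitrarily. Let $I$ be the standard completion.

\begin{lem}
\label{lem:support}
The instance $I$ supports the history.
\end{lem}
\begin{proof}
Core lists are contiguous by construction. Let $(m,w)$ be a non-core pair in which $w$ ranks $m$ before her core list. We show that $m$ ranks $w$ after his core list. This holds if $w\in L_m$, since $L_m$ begins with the core list.

Suppose $w\notin L_m$. If $m$ were in $L_w$, he would be an unused template partner of a woman in a period $|c|\le c_0$. He would then lie in a period $|c|\le c_0+1$, giving $w\in L_m$. So $m\notin L_w$, and therefore $m<w$. Thus $m$ ranks $w$ after all of $L_m$.
\end{proof}

\begin{lem}
\label{lem:displacement}
The displacement of $I$ is at most $S/2+O(s)$, where the implied constant is absolute.
\end{lem}
\begin{proof}
Every agent $a$ has $n^\pm(a)\le S/2+O(s)$. By Observation~\ref{obs:ranks}, this settles the agents outside $L_a$. Let $b$ be the $j$th entry of $L_a$. Their positions differ by less than $S$, so (a) gives $o(b)-\low(a)=\pos(b)-\pos(a)+O(1)$. Hence
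\begin{equation}
\label{eq:disp}
P_a(b)-o(b)=j-n^-(a)-\bigl(\pos(b)-\pos(a)\bigr)+O(1).
\end{equation}
If $a$ is extra, or is a regular agent with $|L_a|=1$, then $j$ and $n^-(a)$ are $O(1)$ and the positions differ by at most $(S+s)/2$. The bound follows.

Otherwise $L_a$ is the full template list with at most one insertion. So $n^-(a)=S/2+O(s)$ and $1\le j\le S$. If $b$ is extra, then $\pos(b)=\pos(a)$ by (c), and the bound again follows. Finally, let $b$ be a template partner whose label has first coordinate $t$. If $a$ is a man, then $j=st+O(s)$, and by~\eqref{eq:offset} the right side of~\eqref{eq:disp} is
\[
st-S/2-(st-S\eps)+O(s)=S\eps-S/2+O(s).
\]
If $a$ is a woman, then $j=S-st+O(s)$, and the right side is $S/2-S\eps+O(s)$. As $\eps\in\{0,1\}$, both have absolute value $S/2+O(s)$.
\end{proof}

We can now prove our main result.

\begin{thm}
\label{thm:main}
There is a constant $C$ with the following property. For every $k$ and every graph $G$ with $\pw(G)\le k^2/2-Ck^{3/2}$, there is an instance $I$ with complete lists such that $H(I)$ contains the $1$-subdivision of $G$ as a subgraph. This instance has displacement at most $(k-1)/2$, and hence range at most $k$.
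\end{thm}
\begin{proof}
By enlarging $C$ we may assume that $k$ is large. Take the largest odd $s$ for which the bound in Lemma~\ref{lem:displacement} is at most $(k-1)/2$. Then $s=\sqrt k-O(1)$, so $F=k^2/2-O(k^{3/2})$. For a suitable $C$ we have $\pw(G)<F$. Apply Lemmas~\ref{lem:draw}, \ref{lem:support} and~\ref{lem:history}.
\end{proof}

Taking $G$ to be a clique, and using Theorems~\ref{thm:upper} and~\ref{thm:minor}, gives the following. For displacement, put $k=2d+1$.

\begin{cor}
Over instances of range at most $k$, the maximum pathwidth and maximum treewidth of $H(I)$ lie between $k^2/2-O(k^{3/2})$ and $k^2+k-2$. The maximum order of a clique minor is $(1/2+o(1))k^2$. Over instances of displacement at most $d$, all three maxima are $(2+o(1))d^2$.
\end{cor}

\section{From Graphs to Small Instances}
\label{sec:small}

The instances of Section~\ref{sec:main} have far more than $k$ agents, as each edge of $G$ gets agents of its own. Here we show that $O(k)$ agents suffice for $\Omega(k^2)$ arbitrary edges. We use five grids of exchanges, and choose links between them so that no link is implied by the others.

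\begin{lem}
\label{lem:grid}
For each $a$ there is a history without links, on $2a$ men and women $g_1,\dots,g_a,h_1,\dots,h_a$, whose poset is $[a]\times[a]$ with the product order. The women of exchange $(x,y)$ are $g_x$ and $h_y$.
\end{lem}
\begin{proof}
Number the men $1,\dots,2a$. Initially match $g_x$ to man $a+1-x$ and $h_y$ to man $a+y$. For each $(x,y)$ in lexicographic order, let $g_x$ and $h_y$ swap partners. By induction, just before this swap their partners are $a-x+y$ and $a-x+y+1$. Thus each $g_x$ moves upward and each $h_y$ moves downward, and no pair recurs. Shared women generate the product order. If $(x,y)$ and $(x',y')$ are incomparable in that order, then $y-x$ and $y'-x'$ differ by at least two, so the exchanges share no man.
\end{proof}

\begin{lem}
\label{lem:cubic}
Let $G$ be bipartite with maximum degree at most three and with sides $A,B$ of size at most $r^2$. For every $n\ge50r$, there is an instance $I$ of size $n$ such that $H(I)$ contains the $1$-subdivision of $G$.
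\end{lem}
\begin{proof}
By K\H{o}nig's theorem, the edges of $G$ split into matchings $E_1,E_2,E_3$. We first find a coloring $\chi\colon A\cup B\to[4r]$ such that
\begin{enumerate}
\item[(i)] each color is used at most $r$ times on each side;
\item[(ii)] for each $j$, the pairs $(\chi(u),\chi(v))$ with $uv\in E_j$, $u\in A$, $v\in B$ are distinct.
\end{enumerate}
Color $A$ in any way that satisfies (i), and then color $B$ greedily. At a vertex of $B$, condition (i) forbids at most $r-1$ colors. Condition (ii) forbids at most $r-1$ colors for each of its edges. So a color is always available.

Take five disjoint copies $X_1,X_2,X_3,Y_A,Y_B$ of the history of Lemma~\ref{lem:grid} with $a=5r$, and run them in this order. In $Y_A$ and $Y_B$ interchange the sexes, so that the $g_x$ and $h_y$ there are men. This uses $50r$ agents per side. Add pairs that never move to reach size $n$.

If $u\in A$ is the $x$th vertex of its color in $A$, represent it by the exchange $(x,\,r+\chi(u)-x)$ of $Y_A$. Represent $B$ in $Y_B$ in the same way. Represent an edge $uv\in E_j$ by the exchange $(\chi(u),\chi(v))$ of $X_j$. All these exchanges are distinct.

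Link $uv$ to $u$ using the woman $g_{\chi(u)}$ of $X_j$ and the man $g_x$ of $Y_A$. This pair determines $j$, $\chi(u)$ and $x$, hence $u$ and the edge $uv$. So no pair is used twice. Link $uv$ to $v$ similarly, using the woman $h_{\chi(v)}$ of $X_j$.

We claim that the link from $uv$ to $u$ is a cover relation. A directed path from $uv$ to $u$ in the digraph of the history uses exactly one link, say from $u'v'\in E_j$ to $u'$. Then $uv\preceq u'v'$ in $X_j$, which gives $\chi(u)\le\chi(u')$. Also $u'\preceq u$ in $Y_A$, where the coordinate sums are $r+\chi(u')$ and $r+\chi(u)$. This forces $u'=u$. As $E_j$ is a matching, $u'v'=uv$, so the path is the link itself. The same argument applies to the link from $uv$ to $v$.

Finally, append the missing agents to the end of each core list, and apply Lemma~\ref{lem:history}.
\end{proof}

\begin{thm}
\label{thm:small}
Let $G$ have $q\ge1$ edges and no isolated vertices. For every $n\ge 50\lceil\sqrt{2q}\,\rceil$, there is an instance $I$ of size $n$ such that $G$ is a minor of $H(I)$. Consequently, the maximum treewidth and maximum pathwidth of $H(I)$ over instances of size $n$ are $\Theta(n^2)$.
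\end{thm}
\begin{proof}
Replace each vertex $v$ by a path $a^v_1b^v_1\cdots a^v_{\deg v}b^v_{\deg v}$. Orient the edges of $G$ arbitrarily. If $(u,v)$ is the $i$th edge at $u$ and the $j$th edge at $v$, join $a^u_i$ to $b^v_j$. The resulting graph is bipartite, has maximum degree at most three and $2q$ vertices per side, and contains $G$ as a minor. Lemma~\ref{lem:cubic} gives the first claim.

Bounded-degree expanders with $q$ edges have treewidth $\Omega(q)$~\cite{GM09}, which gives the lower bound in the second claim. For the upper bound, no pair is separated by two rotations, so there are at most $n^2$ rotations.
\end{proof}

\section{From Path Decompositions to Small Displacement}
\label{sec:realize}

We now turn to the other theorem of Cheng and Rosenbaum, in which a given poset must be realized exactly.

\subsection{The Construction}

As in~\cite[Section~6]{CR22}, each element becomes a long cycle, and each cover relation becomes a link. We pack the cycles more tightly, and use one idle lane to exclude unwanted stable matchings.

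\begin{thm}
\label{thm:realize}
Every finite poset $\calP$ of pathwidth at most $p$ is realized by an instance of displacement at most $p+6$, and hence of range at most $2p+13$.
\end{thm}
\begin{proof}
Scan a path decomposition, creating a \emph{column} for the addition of each element, for each Hasse edge, and for the removal of each element. Number the columns $1,2,\dots$. Each element $v$ receives an interval $[a_v,b_v]$ of columns with $a_v<b_v$, and a \emph{lane} $i_v\in[p+1]$, such that elements in the same lane have disjoint intervals. Each Hasse edge has its own column, which lies in the intervals of both of its ends.

Put $h=p+2$. For each column $c$ and each $i\in[h]$, create \emph{twins} $m_{c,i}$ and $w_{c,i}$ with objective rank $o=(c-1)h+i$. Let $\pi_0$ be the involution of $\mathbb Z$ that swaps $2j$ and $2j+1$ for all $j$, and let $\pi_1$ swap $2j-1$ and $2j$. For $\theta\in\{0,1\}$, the matching $\mu^\theta$ pairs $m_{c,i}$ with $w_{\pi_\theta(c),i}$ if $c$ and $\pi_\theta(c)$ lie in the interval of one element of lane $i$. Otherwise it pairs him with his twin.

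The symmetric difference of $\mu^0$ and $\mu^1$ consists of one cycle $\rho_v$ for each element $v$. Indeed, it contains two zigzag paths in lane $i_v$, joined by the twin pairs in columns $a_v$ and $b_v$. Pass from $\mu^0$ to $\mu^1$ by performing these disjoint cycles in the order of a linear extension of $\calP$. For each cover relation $u\prec v$, with column $c$, add the link $(m_{c,i_v},w_{c,i_u})$ from $\rho_u$ to $\rho_v$. The poset of this history is $\calP$, and core lists have at most three entries.

For an agent $a$ in column $c$, form $L_a$ from the core list by appending the twin of $a$, unless already present. If $c>1$, also append the agent of the opposite side in column $c-1$ and lane $h$. Order the agents by $o$, breaking ties arbitrarily, and take the standard completion. In a non-core pair, a member whose objective rank is no larger than the other's ranks the other after the core list. So the instance supports the history.

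The list $L_a$ has at most five entries, one of which is the twin of $a$. By Observation~\ref{obs:ranks}, its entries receive ranks within $4$ of $o(a)$, while their objective ranks are within $h$ of $o(a)$. All other agents are displaced by at most $5$. The displacement is therefore at most $h+4=p+6$.

By Lemma~\ref{lem:history}, it remains to show that $\mu^1$ is woman-optimal and $\mu^0$ is man-optimal. Suppose that a rotation is exposed in $\mu^1$, and let $m=m_{c,i}$ be one of its men. In $\mu^1$, each woman $w$ is matched to the first entry of $L_w$. So she prefers $m$ to her partner exactly when $o(w)>o(m)$ and $m\notin L_w$. These women are outside $L_m$, and $m$ ranks them after $L_m$ in increasing order. The rotation therefore moves $m$ to the least such woman $w$, and its next man is $\mu^1(w)$.

Give an agent in column $c$ and lane $i$ the value $(\lceil c/2\rceil,i)$. Partners in $\mu^1$ have equal values. If $i<h$, then $w_{c,h}$ prefers $m$ to her partner, so $w$ lies in column $c$ and in a lane above $i$. If $i=h$, then $m\in L_{w'}$ for every woman $w'$ of column $c+1$, so $w$ lies in column $c+2$ or later. In both cases the value increases lexicographically from $m$ to the next man. This is impossible around a cycle, so $\mu^1$ is woman-optimal. Interchanging the sexes and using $\lfloor c/2\rfloor$ shows that $\mu^0$ is man-optimal.
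\end{proof}

\subsection{The Lower Bound}

Let $\calB_{p,N}$ be the poset with $p$ minimal and $N$ maximal elements in which every minimal element is below every maximal one. Its pathwidth is at most $p$. We first show that its minimal elements must be realized by long rotations that run side by side.

\begin{lem}
\label{lem:long}
For all $p,k,\ell\ge1$ and all sufficiently large $N$, the following holds. If a $(k,k-1)$-windowed instance realizes $\calB_{p,N}$, then there is a set $T$ of $\ell$ consecutive integers such that each minimal rotation contains a woman with $f<\min T$ and a woman with $f>\max T$.
\end{lem}
\begin{proof}
Let $\alpha$ be the largest left endpoint and $\beta$ the smallest right endpoint of $J(\rho)$ over the minimal rotations $\rho$. By Observation~\ref{obs:walk}, the walk of a maximal rotation visits a woman with $f\ge\alpha$ and a woman with $f\le\beta$. So it has a step from a woman with $f\ge\alpha$ to a woman with $f\le\max\{\alpha,\beta\}$. The first slot of this step lies in $[\alpha,\max\{\alpha,\beta\}+k-1]$. Lemma~\ref{lem:active} gives
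\[
N\le(\max\{\beta-\alpha,0\}+k)(2k-1).
\]
Hence $\beta-\alpha\ge\ell+2k$ when $N$ is large.

Each woman $v$ on the walk of a rotation lies, on some man's list, weakly between two women $w,w'$ of that rotation. Then $f(w)-k<f(v)<f(w')+k$. Thus every minimal rotation contains a woman with $f<\alpha+k$ and one with $f>\beta-k$. Choose $T\subseteq[\alpha+k,\beta-k]$.
\end{proof}

\begin{thm}
\label{thm:realize-lower}
For every $p\ge1$ and all sufficiently large $N$, each instance realizing $\calB_{p,N}$ has range at least $p+2$ and displacement at least $p$.
\end{thm}
\begin{proof}
Let $\rho_1,\dots,\rho_p$ be the minimal rotations. They are incomparable, so they have no agents in common.

\emph{Range.} Suppose the range is at most $k=p+1$. When a man moves from $w$ to $w'$, we have $f(w)\le r(m,w)<r(m,w')\le f(w')+k-1$. So $f$ drops by at most $p-1$. For $p=1$, this makes $f$ constant on the women of a rotation, contrary to Lemma~\ref{lem:long}. For $p\ge2$, take $T$ from that lemma with $\ell=p^2-1$, and split it into $p+1$ runs of $p-1$ consecutive integers. Each $\rho_i$ descends across $T$ and cannot skip a run. So at least $p(p+1)$ women have $f(w)\in T$. This exceeds $\ell+k-1=p^2+p-1$, a contradiction.

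\emph{Displacement.} Suppose the displacement is at most $d=p-1$, and identify each agent with its objective rank. By Lemma~\ref{lem:long}, there is a set $T\subseteq[n]$ of $\ell$ consecutive ranks such that each $\rho_i$ has women on both sides of $T$. We will take $\ell$ large in terms of $p$. Below, $O(1)$ denotes a quantity bounded in terms of $p$ alone.

Partners $m,w$ in a stable matching satisfy $|m-w|=O(1)$, as in~\cite[Section~7]{CR22}. Indeed, $m$ prefers at least $w-d-1$ women to $w$. Each prefers her partner to $m$, so these partners have objective rank at most $m+2d$. Hence $w-m\le3d+1$, and the reverse inequality is symmetric.

Let $\mu$ be the man-optimal matching, in which all the $\rho_i$ are exposed, and let $\mu'$ result from eliminating them. Put
\[
x(m)=P_m(\mu'(m)),\qquad y(w)=P_w(\mu(w)).
\]
No pair has both $P_m(w)<x(m)$ and $P_w(m)<y(w)$. Such a pair would either block $\mu$, or have $w$ strictly between $\mu(m)$ and $\mu'(m)$ on the list of $m$ while preferring him to $\mu(w)$. The latter contradicts the definition of an exposed rotation.

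We count these two kinds of pairs in $T\times T$. A man $m\in T$ ranks $x(m)-1$ women before $\mu'(m)$. At most $\min T-1$ of them lie below $T$. All have objective rank at most $m+O(1)$, so those above $T$ contribute $O(1)$ pairs in total over all $m\in T$. The number of pairs of the first kind is therefore at least
\[
\sum_{m\in T}(x(m)-\min T)-O(1)=\binom\ell2+\sum_{m\in T}(x(m)-m)-O(1).
\]
The analogous bound holds for the second kind. As there are $\ell^2$ pairs in all,
\begin{equation}
\label{eq:budget}
\sum_{m\in T}(x(m)-m)+\sum_{w\in T}(y(w)-w)\le\ell+O(1).
\end{equation}

On the other hand, $x(m)\ge P_m(\mu(m))$, and so
\[
x(m)\ge\max\{\mu(m),\mu'(m)\}-d=\frac{\mu(m)+\mu'(m)}2+\frac{|\mu(m)-\mu'(m)|}2-d .
\]
A permutation of $[n]$ that moves each point by $O(1)$ changes the sum of any initial segment by $O(1)$. Hence $\sum_{m\in T}(\mu(m)-m)=O(1)$, and likewise for $\mu'$. The cyclic sequence of women of each $\rho_i$ crosses every gap between consecutive elements of $T$ at least twice. For all but $O(1)$ gaps, the men making these moves lie in $T$. Thus $\sum_{m\in T}|\mu(m)-\mu'(m)|\ge2p\ell-O(1)$, and
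\[
\sum_{m\in T}(x(m)-m)\ge(p-d)\ell-O(1)=\ell-O(1).
\]
Each $\rho_i$ also contains a man below $\min T+O(1)$ and a man above $\max T-O(1)$, and $y(w)\ge\max\{\mu(w),\mu'(w)\}-d$. The same argument gives $\sum_{w\in T}(y(w)-w)\ge\ell-O(1)$. For large $\ell$ these two bounds contradict~\eqref{eq:budget}.
\end{proof}

\section{Discussion and Questions}
\label{sec:discussion}

\paragraph{The remaining factors of two.}
For displacement we determined both leading constants. For range we determined the constant for clique minors, but not for pathwidth. By~\eqref{eq:average}, about $k^2/2$ rotations at most cross an average cut in a long stretch. A single cut might be crossed by more when many women have nearly the same window.

\begin{que}
Is the maximum pathwidth at range $k$ equal to $(1/2+o(1))k^2$? What is the least $c\in[1,2]$ such that every poset of pathwidth $p$ is realized with range $(c+o(1))p$?
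\end{que}

\paragraph{Algorithms.}
The decomposition of Theorem~\ref{thm:upper} can be computed in polynomial time. Using it in the downset counting algorithm of~\cite{CR20} lowers the factor $2^{50k^2}$ in the running time of~\cite{CR22} to $2^{k^2+k}$. Theorem~\ref{thm:main} shows that no better bound on the pathwidth or treewidth of $H(I)$ can make this exponent subquadratic. This limits the method only. We prove no lower bound on the complexity of the counting problem itself.

\paragraph{A finer parameter.}
The least range that realizes a poset of pathwidth $p$ can have order $\sqrt p$ or order $p$. Pathwidth ignores whether the elements of a bag are comparable, while only comparable rotations can share agents.

\begin{que}
Is there a natural width parameter of a poset, which takes the order inside each bag into account, that determines its least realizing range up to a constant factor?
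\end{que}

\end{document}
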